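\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Compositions of strict pseudocontractions and demicontractions
beyond the bound $\lambda\mu<4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ and $U$ be a $\lambda$- and a $\mu$-relaxation of firmly
nonexpansive operators, or of cutters with a common fixed point. For
$\lambda\mu<4$ it is known that $UT$ is an operator of the same kind, and
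this gives convergence of relaxed iterations of $UT$. We extend the
composition theorem to the range $\lambda\mu\le\lambda+\mu$, in the form of a
sharper inequality and of a factorization. We then determine when, and how
fast, a fixed point can be found from the displacements $UT(x)-x$. For strict
pseudocontractions this is possible if and only if
$\lambda\mu\le\lambda+\mu$. The optimal residual after $N$ evaluations has
order $1/N$ inside this region and order $N^{-p}$ on its boundary, where
$p=\frac2\pi\arccos|1-\frac2\lambda|$. For demicontractions the critical
curve is $\lambda\mu=4$, and the optimal order on it, for $\lambda\ne2$, is
$N^{-1/6}$. The results apply to the Douglas--Rachford operator with unequal
step sizes for arbitrary maximally monotone operators.
\end{abstract}

\section{Introduction}

Many algorithms for feasibility problems and monotone inclusions iterate a
composition $UT$, where $T$ and $U$ are relaxations of firmly nonexpansive
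operators or of cutters, with parameters $\lambda$ and $\mu$. For
$\lambda,\mu<2$ the standard tool is the composition theorem of Ogura and
Yamada \cite{OY02}, whose constant is tight \cite{HRY20}. A parameter greater
than $2$ leads to strict pseudocontractions (conically averaged operators)
and to demicontractions. The composition theorem was extended to
$\lambda\mu<4$ in \cite{BDP22,GM21} for the first class and by Cegielski
\cite{Ceg23} for the second. Cegielski also proved that its conclusion fails
in both classes if $\lambda\mu>4$, although $UT$ has the correct fixed point
set as long as $\lambda\mu<\lambda+\mu$. Cegielski, Reich and Zalas
\cite{CRZ25} later obtained regularity of $UT$ and norm and linear
convergence, again for $\lambda\mu<4$.

The curve $\lambda\mu=\lambda+\mu$ is of special interest, because it
contains the Douglas--Rachford operators with two different step sizes
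\cite{DP19}. On this curve, iterations with constant relaxation converge for
all maximally monotone operators only if $\lambda=\mu=2$ \cite{Ryu20}. Recent
work restores convergence by assuming more, namely that the first operator is
a subdifferential \cite{NAG25,San26}, or that the operators are cocoercive
\cite{BRT26}. Here we add no such assumption, and we consider the following
questions.
\begin{enumerate}
\item Which property of $UT$ replaces strict pseudocontractivity, or
demicontractivity, when $\lambda\mu\ge4$?
\item For which $\lambda,\mu$ can a fixed point of $UT$ be found by moving
along the displacements $UT(x)-x$?
\item How small can the residual $\|UT(x)-x\|$ be made with $N$ evaluations
of $UT$?
\end{enumerate}
Theorems \ref{t-comp} and \ref{t-comp-dc} answer the first question. They
contain the composition inequality of \cite[Thms 3.6 and 3.8]{Ceg23}. The
other two questions are answered in Section \ref{s-4}. The optimal worst-case
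orders of the residual, for a starting point within distance $1$ of a
solution, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & strict pseudocontractions & demicontractions\\ \hline
$\lambda\mu<4$ & $N^{-1}$ & $N^{-1/2}$\\
$\lambda\mu=4,\ \lambda\ne2$ & $N^{-1}$ & $N^{-1/6}$\\
$4<\lambda\mu<\lambda+\mu$ & $N^{-1}$ & no decay\\
$\lambda\mu=\lambda+\mu,\ \lambda\ne2$ &
 $N^{-\frac2\pi\arccos|1-2/\lambda|}$ & no decay\\
$\lambda\mu>\lambda+\mu$ & no decay & no decay
\end{tabular}
\end{center}
Thus the two classes, which behave alike in \cite{Ceg23}, have different
thresholds.

The upper bounds in the first row follow from \cite{BDP22,Ceg23} and from the
known rate for nonexpansive operators \cite{PR22}. In the second and third
rows, for strict pseudocontractions, $\Id-UT$ is $L$-Lipschitz and
$\rho$-cohypomonotone. The methods of \cite{YR21} apply if $\rho=0$, and
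those of \cite{AKW24} apply, up to logarithmic factors, if $\rho L<1$.
However, $\rho$ tends to infinity near the curve $\lambda\mu=\lambda+\mu$.
Our main result, Theorem \ref{t-main}, covers the whole closed region. Its
principal case is the curve itself, where $\Id-UT$ need not be cohypomonotone
at all. As far as we know, neither the exponent on this curve nor the
exponent $1/6$ was known before.

Our methods for strict pseudocontractions use earlier displacements, and we
do not optimize their constants. The lower bounds concern methods that employ
$UT$ as a single operator. They do not restrict methods that recombine the
values of $T$ and $U$ separately, such as projective splitting \cite{ES08}.

\section{Preliminaries}

Throughout, $\HH$ is a real Hilbert space,
$T_\lambda:=\Id+\lambda(T-\Id)$, and $t_+:=\max\{t,0\}$. We abbreviate
\emph{nonexpansive} to NE.

\begin{definition}
Let $\lambda>0$. An operator $T:\HH\to\HH$ is \emph{$\lambda$-relaxed firmly
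nonexpansive} ($\lambda$-RFNE) if for all $x,y\in\HH$ the vectors $u=x-y$ and
$w=T(x)-T(y)$ satisfy $\lambda\ip{u}{u-w}\ge\|u-w\|^2$, that is,
\begin{equation}\label{e-def}
\|w\|^2-(2-\lambda)\ip uw+(1-\lambda)\|u\|^2\le0 .
\end{equation}
It is a \emph{$\lambda$-relaxed cutter} if $\Fix T\ne\emptyset$ and
\eqref{e-def} holds for all $x\in\HH$ and $y\in\Fix T$. It satisfies the
\emph{demi closedness principle} if every weak cluster point of a bounded
sequence with $T(x^k)-x^k\to0$ belongs to $\Fix T$.
\end{definition}

With $\alpha:=1-2/\lambda$, inequality \eqref{e-def} is equivalent to each of
\begin{equation}\label{e-equiv}
\|w\|^2\le\|u\|^2+\alpha\|w-u\|^2
\qquad\text{and}\qquad
\|w-(1-\tfrac\lambda2)u\|\le\tfrac\lambda2\|u\| .
\end{equation}
Hence $\lambda$-RFNE operators are exactly the \emph{$\alpha$-strict
pseudocontractions} ($\alpha$-SPC), and $\lambda$-relaxed cutters are exactly
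the \emph{$\alpha$-demicontractions}. Moreover, $T$ is an $\alpha$-SPC if and
only if $T_{1-\alpha}$ is NE.

For operators $T,U$ with parameters $\lambda,\mu$ we always write
\begin{gather*}
\alpha:=1-\tfrac2\lambda,\qquad \beta:=1-\tfrac2\mu,\qquad
D:=\lambda+\mu-\lambda\mu=-\tfrac{\lambda\mu}2(\alpha+\beta),\\
V:=UT,\qquad F:=\Id-V,\qquad
L:=1+\max\{1,\lambda-1\}\max\{1,\mu-1\}.
\end{gather*}
By \eqref{e-equiv}, $F$ is $L$-Lipschitz in the RFNE case. For relaxed
cutters, $\|F(x)\|\le L\|x-z\|$ for every $z\in\Fix T\cap\Fix U$. The letters
$C,c$ denote positive constants that depend only on $\lambda$ and $\mu$ and
may change from line to line.

We use three standard facts \cite{BC17}. An NE operator satisfies the demi
closedness principle. A strongly monotone Lipschitz operator on $\HH$ is
bijective. Finally, if $\|x^k-z\|$ converges for every $z$ in a nonempty set
$Z$ and all weak cluster points of $\{x^k\}$ lie in $Z$, then $x^k$ converges
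weakly to a point of $Z$ (Opial's lemma). The result that we extend is the
following.

\begin{theorem}[{\cite[Thms 3.6 and 3.8]{Ceg23}}]\label{t-old}
If $\lambda\mu<4$, $T$ is $\lambda$-RFNE and $U$ is $\mu$-RFNE, then $UT$ is
$\nu^*$-RFNE, where $\nu^*:=4D/(4-\lambda\mu)$. The same holds for relaxed
cutters with a common fixed point. If $\lambda\mu>4$ and $\dim\HH\ge2$, then
$UT$ need not be a relaxed cutter.
\end{theorem}

\begin{definition}
We call $\{x^k\}_{k\ge0}$ a \emph{span sequence} if
\begin{equation}\label{e-span}
x^{k+1}=x^0+\sum_{j=0}^kc_{kj}\,(UT(x^j)-x^j),\qquad k\ge0,
\end{equation}
for some real numbers $c_{kj}$. A \emph{linear method} is an array $(c_{kj})$
fixed in advance, independently of $\HH$, $T$, $U$ and $x^0$.
\end{definition}

The relaxed and extrapolated iterations of \cite[Section 4]{Ceg23} generate
span sequences, whatever the relaxation function.

\section{Properties of compositions for $\lambda\mu\le\lambda+\mu$}

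\subsection{Composition of strict pseudocontractions}

We begin with an auxiliary inequality. It is a vector form of the Cartesian
oval that bounds a product of two discs. For $\lambda,\mu<2$ this curve
appears in \cite[Th. 1]{HRY20}.

\begin{lemma}\label{l-oval}
Let $\lambda\mu\le\lambda+\mu$. Suppose that the pair $(u,w)$ satisfies
\eqref{e-def} with parameter $\lambda$ and that the pair $(w,v)$ satisfies it
with parameter $\mu$. Then
\begin{equation}\label{e-oval}
4D\ip u{u-v}\ \ge\ (4-\lambda\mu)\|u-v\|^2+\lambda\mu\,(\|v\|-\|u\|)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $u=0$, then $w=v=0$, so let $u\ne0$. Take $\tau>1$ and put
$k:=\mu\tau/\lambda$. Then $k>\mu/\lambda\ge\mu-1$. Adding $k$ times the
first inequality to the second gives
\[
(k+1-\mu)\|w\|^2-\ip wg+k(1-\lambda)\|u\|^2+\|v\|^2\le0,
\]
where $g:=k(2-\lambda)u+(2-\mu)v$. Minimizing the left-hand side over $w$, we
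obtain $\|g\|^2\ge4(k+1-\mu)(k(1-\lambda)\|u\|^2+\|v\|^2)$. After expansion
and division by $k$ this reads
\[
\lambda\mu(\tau\|u\|^2+\tau^{-1}\|v\|^2)+2(2-\lambda)(2-\mu)\ip uv
-4\|v\|^2-4(1-\lambda)(1-\mu)\|u\|^2\ge0,
\]
or, equivalently,
\[
4D\ip u{u-v}-(4-\lambda\mu)\|u-v\|^2\ge
\lambda\mu\big[(1-\tau)\|u\|^2+(1-\tau^{-1})\|v\|^2\big].
\]
Take $\tau=\|v\|/\|u\|$ if $\|v\|>\|u\|$, and let $\tau\downarrow1$
otherwise.
\end{proof}

If $\lambda\mu\le\lambda+\mu$, then $\alpha\le-\beta$, and we denote by
$\theta$ the point of $[\alpha,-\beta]$ nearest to $0$. Since
$\alpha,\beta<1$, we have $|\theta|<1$. On the curve
$\lambda\mu=\lambda+\mu$ we have $\theta=\alpha=-\beta$.

\begin{theorem}\label{t-comp}
Let $\lambda,\mu>0$. In {\rm(i)} and {\rm(ii)} suppose that
$\lambda\mu\le\lambda+\mu$, that $T$ is $\lambda$-RFNE and that $U$ is
$\mu$-RFNE.
\begin{enumerate}
\item[\rm(i)] Inequality \eqref{e-oval} holds with $u=x-y$ and
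$v=UT(x)-UT(y)$, for all $x,y\in\HH$.
\item[\rm(ii)] There are NE operators $M_1,M_2$ such that
\begin{equation}\label{e-fact}
(1-\theta^2)(\Id-UT)=(\Id-M_2)(\Id-\theta M_1).
\end{equation}
The operator $G:=\Id-\theta M_1$ is bijective, and for all $x,y\in\HH$
\begin{equation}\label{e-GF}
\ip{G(x)-G(y)}{F(x)-F(y)}\ge\tfrac{1-\theta^2}2\|F(x)-F(y)\|^2 .
\end{equation}
\item[\rm(iii)] If $\lambda\mu>\lambda+\mu$, then there is $\varepsilon>0$
such that every operator $V$ for which $V-\Id$ is $\varepsilon$-Lipschitz has
the form $UT$, with $T$ being $\lambda$-RFNE and $U$ being $\mu$-RFNE. In
particular, $\Fix UT$ can be any nonempty closed set, and no factorization
\eqref{e-fact} with $|\theta|<1$ holds in general.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{l-oval} with $w=T(x)-T(y)$.

(ii) The operator $T$ is a $\theta$-SPC and $U$ is a $(-\theta)$-SPC. Put
$u:=x-y$, $a:=T(x)-T(y)-u$ and $d:=V(x)-V(y)-u$. Adding the two SPC
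inequalities yields
$\|u+d\|^2\le\|u\|^2+\theta\|a\|^2-\theta\|d-a\|^2$, that is,
\[
2\ip{u-\theta a}{-d}\ge(1+\theta)\|d\|^2 .
\]
The operator $M_1:=T_{1-\theta}$ is NE, and
$G(x)-G(y)=(1-\theta)(u-\theta a)$. This proves \eqref{e-GF}. By the Banach
contraction principle, $G$ is bijective. Inequality \eqref{e-GF} says exactly
that $M_2:=\Id-(1-\theta^2)FG^{-1}$ is NE.

(iii) Here $(\lambda-1)(\mu-1)>1$. Hence $\lambda,\mu>1$ and
$t:=1/(1-\lambda)$ lies in $(1-\mu,1)$. Put $T:=(1-\lambda)\Id$ and
$U(y):=V(ty)$. Then $U-(1-\frac\mu2)\Id$ has Lipschitz constant at most
$|t-1+\frac\mu2|+\varepsilon|t|$, which does not exceed $\mu/2$ for small
$\varepsilon$. So $U$ is $\mu$-RFNE by \eqref{e-equiv}. For a nonempty closed
set $Z$ and a unit vector $e$, the operator
$V(x):=x+\varepsilon\operatorname{dist}(x,Z)e$ has $\Fix V=Z$. On the other
hand, \eqref{e-fact} implies that $\Fix V=G^{-1}(\Fix M_2)$ is connected.
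\end{proof}

\begin{remark}\label{r-rho}
For $\lambda\mu<4$, part (i) without the last term of \eqref{e-oval} is the
statement that $UT$ is $\nu^*$-RFNE. For every $D>0$ it gives
\begin{equation}\label{e-rho}
\ip{x-y}{F(x)-F(y)}\ge-\rho\|F(x)-F(y)\|^2,\qquad
\rho:=\frac{(\lambda\mu-4)_+}{4D}.
\end{equation}
For $\lambda=\mu=2$ the operator $V$ is NE, so \eqref{e-rho} holds with
$\rho:=0$. Monotonicity relative to a second operator, as in \eqref{e-GF}, is
familiar from general variational inequalities \cite{Noo88}. Our algorithms,
however, never evaluate $G$.
\end{remark}

\subsection{Composition of demicontractions}

\begin{theorem}\label{t-comp-dc}
Let $\lambda\mu\le\lambda+\mu$, let $T$ be a $\lambda$-relaxed cutter, let
$U$ be a $\mu$-relaxed cutter, and let $z\in\Fix T\cap\Fix U$.
\begin{enumerate}
\item[\rm(i)] Inequality \eqref{e-oval} holds with $u=x-z$ and $v=UT(x)-z$,
for all $x\in\HH$.
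\item[\rm(ii)] If $\lambda\mu=4$ and $\lambda\ne2$, then
$\ip{z-x}{UT(x)-x}\ge0$ and
\begin{equation}\label{e-quart}
\|UT(x)-x\|^4\le C_0\|x-z\|^2\,\ip{z-x}{UT(x)-x}
\end{equation}
for all $x\in\HH$, where $C_0:=((2+D)\sqrt L+2\sqrt D)^2$.
\item[\rm(iii)] If $\lambda\mu<\lambda+\mu$, then
$\Fix UT=\Fix T\cap\Fix U$. If, in addition, $T$ and $U$ satisfy the demi
closedness principle, then so does $UT$.
\end{enumerate}
\end{theorem}

Part (iii) is essentially \cite[Th. 3.8(iii), (vi)]{Ceg23}. We include a
proof because the case $\lambda\mu=4$, which we need, is excluded from (vi)
there.

\begin{proof}
(i) Apply Lemma \ref{l-oval} with $w=T(x)-z$.

(ii) Here $D=\lambda+\mu-4>0$. Put $d:=v-u$ and $P:=\ip{z-x}d$. By (i),
$P\ge0$ and $\|v\|\le\|u\|+\sqrt{DP}$. Therefore
\[
\|d\|^2=2P+\|v\|^2-\|u\|^2\le(2+D)P+2\|u\|\sqrt{DP}.
\]
Since $P\le L\|u\|^2$, we have $P\le\|u\|\sqrt{LP}$, and \eqref{e-quart}
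follows.

(iii) Let $\{x^k\}$ be bounded with $d^k:=UT(x^k)-x^k\to0$. The vectors
$a^k:=T(x^k)-x^k$ are bounded, and
\[
\|x^k+d^k-z\|^2-\|x^k-z\|^2\le\alpha\|a^k\|^2+\beta\|d^k-a^k\|^2 .
\]
As $\alpha+\beta<0$, it follows that $a^k\to0$ and
$UT(x^k)-T(x^k)\to0$. Constant sequences give the first assertion. For the
second, note that $x^k$ and $T(x^k)$ have the same weak cluster points.
\end{proof}

\section{Convergence of algorithms employing the composition}\label{s-4}

Define
\[
p=p(\lambda,\mu):=
\begin{cases}
1,&\lambda\mu<\lambda+\mu,\\
\frac2\pi\arccos|1-\frac2\lambda|,&\lambda\mu=\lambda+\mu,\\
0,&\lambda\mu>\lambda+\mu.
\end{cases}
\]
In Subsections \ref{ss-res} and \ref{ss-spc} we assume that
$\lambda\mu\le\lambda+\mu$, $T$ is $\lambda$-RFNE, $U$ is $\mu$-RFNE and
$\Fix UT\ne\emptyset$. A common fixed point is not required. We put
\[
\gamma:=\begin{cases}|\theta|,&p<1,\\
\max\{|\theta|,\frac12\},&p=1,\end{cases}
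\qquad K:=\frac{1+\gamma}{1-\gamma},\qquad r:=\frac2\pi\arccos\gamma .
\]
Then $\gamma,r\in(0,1)$, the operator $G-\Id$ is $\gamma$-Lipschitz, and
$r=p$ whenever $p<1$. In particular,
\begin{equation}\label{e-Gmon}
\ip{G(x)-G(y)}{x-y}\ge(1-\gamma)\|x-y\|^2 .
\end{equation}

\subsection{Approximation of resolvents}\label{ss-res}

\begin{lemma}\label{l-res}
For $s>0$ and $y\in\HH$ the equation $F(x)+s(x-y)=0$ has a unique solution
$x=J_s(y)$. The operator $J_s$ is $K$-Lipschitz, $\Fix J_s=\Fix V$, and
$J_s(y)$ converges strongly to a point of $\Fix V$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
By \eqref{e-GF} and \eqref{e-Gmon}, the operator $(F+s\Id)G^{-1}$ is strongly
monotone. It is also Lipschitz, hence bijective. The equality
$\Fix J_s=\Fix V$ is clear. For $x=J_s(y)$ and $x'=J_s(y')$, inequality
\eqref{e-GF} gives
\begin{equation}\label{e-res}
\ip{G(x)-G(x')}{x-x'}\le\ip{G(x)-G(x')}{y-y'} .
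\end{equation}
Together with \eqref{e-Gmon}, this shows that $J_s$ is $K$-Lipschitz.

Consequently, $x_s:=J_s(y)$ is bounded and $F(x_s)\to0$ as $s\downarrow0$.
Every sequence tending to $0$ has a subsequence $s_n$ such that $G(x_{s_n})$
converges weakly, say to $G(z^*)$. By \eqref{e-fact} and the demi closedness
principle for $M_2$, we have $z^*\in\Fix V$. Taking $x'=y'=z^*$ in
\eqref{e-res}, we obtain
\[
(1-\gamma)\|x_{s_n}-z^*\|^2\le\ip{G(x_{s_n})-G(z^*)}{y-z^*}\to0 .
\]
Now \eqref{e-res} gives, in the limit, $\ip{G(z^*)-G(z)}{y-z^*}\ge0$ for all
$z\in\Fix V$. If two points of $\Fix V$ have this property, then adding their
inequalities and using \eqref{e-Gmon} shows that they coincide. Hence
$x_s\to z^*$.
\end{proof}

\begin{definition}
An \emph{$(s,\varepsilon)$-solver of length $m$} is a procedure that, given
$y,u\in\HH$, evaluates $F$ at most $m$ times and returns $u'$ with
\[
\|u'-J_s(y)\|\le\varepsilon\|u-J_s(y)\| .
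\]
Every point that it forms must be an affine combination of $y$ and $u$ plus a
linear combination of earlier values of $F$, with coefficients depending only
on $\lambda,\mu,s,\varepsilon$.
\end{definition}

Repeating an $(s,\frac12)$-solver $j$ times gives an $(s,2^{-j})$-solver. Our
basic solver is a difference scheme of fractional order $r$, of the
convolution type studied in \cite{Lub86}. Its analysis rests on the next
lemma, which is in the spirit of the Zames--Falb multipliers \cite{ZF68}.

For a finitely supported sequence $X=(X_k)_{k\ge0}$ in $\HH$, put
$\hat X(\zeta):=\sum_kX_k\zeta^k$, with values in the complexification of
$\HH$. The symbol $\int$ denotes the mean over $\zeta=e^{i\omega}$,
$|\omega|\le\pi$. Given $\delta>0$, we write
\[
w:=1+\delta-\zeta,\qquad \mathcal E_t(X):=\int|w|^t\|\hat X\|^2 .
\]
All powers are principal values.

\begin{lemma}\label{l-sector}
Let $t\in(0,1]$. Let $\Psi:\HH\to\HH$ be such that $\Psi(0)=0$ and $\Psi-\Id$
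is $\gamma$-Lipschitz, and put $Y_k:=\Psi(X_k)$. Then
\[
\mathcal E_t(Y-X)\le\gamma^2\mathcal E_t(X)
\qquad\text{and}\qquad
\re\int\ip{w^t\hat X}{\hat Y}\ge
\Big(\cos\frac{t\pi}2-\gamma\Big)\mathcal E_t(X).
\]
\end{lemma}

\begin{proof}
We have $|w|^2=A(1-b\cos\omega)$ with $A>0$ and $b\in(0,1)$. All nonconstant
terms of the binomial series of $(1-x)^{t/2}$ have negative coefficients, and
$\cos^n\omega$ has nonnegative Fourier coefficients. Since $|w|=\delta$ at
$\omega=0$, it follows that
\[
|w|^t=\delta^t+\sum_{j\ge1}m_j(1-\cos j\omega)
\]
with summable $m_j\ge0$. Put $X_k:=0$ for $k<0$. By Parseval's identity,
\[
\mathcal E_t(X)=\delta^t\sum_k\|X_k\|^2
+\frac12\sum_{j\ge1}m_j\sum_{k\in\mathbb Z}\|X_{k+j}-X_k\|^2 .
\]
A termwise comparison gives the first inequality. Since $\re w>0$, we have
$\re w^t\ge|w|^t\cos\frac{t\pi}2$. By the Cauchy--Schwarz inequality and the
first part, $|\int\ip{w^t\hat X}{\hat Y-\hat X}|\le\gamma\mathcal E_t(X)$.
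These two estimates give the second inequality.
\end{proof}

\begin{lemma}\label{l-frac}
For every $s\in(0,1]$ there is an $(s,\frac12)$-solver of length at most
$Cs^{-1/r}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the scheme.} Put $B(x):=F(x)+s(x-y)$ and
\[
\kappa:=\frac{1-\gamma}4,\qquad h:=\frac{\kappa r^2}{12},\qquad
\delta:=\Big(\frac{h\kappa s}8\Big)^{1/r}<1,\qquad t:=r^2 .
\]
Define $\varphi(w):=w^r+\delta^{r-t}w^t$, so that $\varphi(\delta)=2\delta^r$,
and
\[
f(\zeta)=\sum_{j\ge0}f_j\zeta^j
:=\frac{\varphi(1+\delta-\zeta)-\varphi(\delta)}{1-\zeta}
=\int_0^1\varphi'\big((1-\tau)\delta+\tau w\big)\,d\tau .
\]
The function $f$ is holomorphic for $|\zeta|<1+\delta$, and its coefficients
are real. For $|\zeta|\le1$, the point $(1-\tau)\delta+\tau w$ has positive
real part and modulus between $\tau|w|$ and $3$. Also $|w|\ge\delta$. Hence
\begin{equation}\label{e-f}
\re f(\zeta)\ge\frac r3\sin\frac{r\pi}2\ge\frac{r^2}3,\qquad
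|f(\zeta)|\le|w|^{r-1}+\delta^{r-t}|w|^{t-1}\le2|w|^{r-1}.
\end{equation}
In particular, $f_0>0$. Starting from $x_0:=u$, define $x_1,\dots,x_m$ by the
explicit recursion
\begin{equation}\label{e-scheme}
\sum_{j=0}^kf_j\,(x_{k+1-j}-x_{k-j})=-hB(x_k),\qquad 0\le k<m .
\end{equation}
The solver returns $u':=(x_1+\dots+x_m)/m$.

For the analysis we translate the space so that $J_s(y)=0$, and we put
$\Psi:=G-G(0)$ and $b_k:=B(x_k)$. Then $B(x)=F(x)-F(0)+sx$. By \eqref{e-GF},
\eqref{e-Gmon} and $s\le1$,
\begin{equation}\label{e-B}
\ip{\Psi(x)}{B(x)}\ge2\kappa\|F(x)-F(0)\|^2+4\kappa s\|x\|^2
\ge\kappa\|B(x)\|^2+2\kappa s\|x\|^2 .
\end{equation}

\emph{Step 2: a lower estimate.} By \eqref{e-scheme}, the differences
$x_{k+1}-x_k$, $k<m$, are the first $m$ Taylor coefficients of
$-hf(\zeta)^{-1}\sum_{k<m}b_k\zeta^k$. By \eqref{e-f} and Parseval's
identity,
\[
\sum_{k<m}\|x_{k+1}-x_k\|^2\le\Big(\frac\kappa4\Big)^2\sum_{k<m}\|b_k\|^2 .
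\]
The operator $\Psi$ is $2$-Lipschitz. Therefore \eqref{e-B} and the
Cauchy--Schwarz inequality yield
\begin{align}
\sum_{k<m}\ip{\Psi(x_{k+1})}{b_k}
&\ge\frac\kappa2\sum_{k<m}\|b_k\|^2+2\kappa s\sum_{k<m}\|x_k\|^2\notag\\
&\ge2\kappa s\sum_{k<m}\big(\|x_{k+1}-x_k\|^2+\|x_k\|^2\big)
\ge\kappa s\sum_{k=1}^m\|x_k\|^2 .\label{e-low}
\end{align}

\emph{Step 3: an upper estimate.} Let $X:=(x_1,\dots,x_m,0,0,\dots)$ and
$Y_k:=\Psi(X_k)$. For $k<m$, the left-hand side of \eqref{e-scheme} is the
coefficient of $\zeta^k$ in
\[
f(\zeta)\big((1-\zeta)\hat X-x_0\big)
=(\varphi(w)-2\delta^r)\hat X-f(\zeta)x_0 .
\]
Since $Y_k=0$ for $k\ge m$, Parseval's identity gives
\begin{equation}\label{e-id}
h\sum_{k<m}\ip{\Psi(x_{k+1})}{b_k}
=-\re\int\ip{\varphi(w)\hat X}{\hat Y}
+2\delta^r\sum_k\ip{X_k}{Y_k}+\re\int\ip{fx_0}{\hat Y}.
\end{equation}
We estimate the three terms on the right. We have $\cos\frac{r\pi}2=\gamma$
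and $\eta:=\cos\frac{t\pi}2-\gamma>0$. Lemma \ref{l-sector}, applied with the
exponents $r$ and $t$, shows that the first term is at most
$-\eta\delta^{r-t}\mathcal E_t(X)$. The second term is at most
$4\delta^r\sum_{k=1}^m\|x_k\|^2$.

For the third term, note that $|w|^2\ge\delta^2+(2\omega/\pi)^2$ and
$2r-2-t=-1-(1-r)^2<-1$. Thus \eqref{e-f} gives
\[
\int|f|^2|w|^{-t}\le4\int|w|^{2r-2-t}\le C\delta^{2r-1-t}.
\]
Also $\mathcal E_t(Y)\le4\mathcal E_t(X)$ by Lemma \ref{l-sector}. So the
third term is at most
\[
C\|x_0\|\big(\delta^{2r-1-t}\mathcal E_t(X)\big)^{1/2}
\le\eta\delta^{r-t}\mathcal E_t(X)+C\delta^{r-1}\|x_0\|^2 .
\]

\emph{Step 4: conclusion.} Since $h\kappa s=8\delta^r$, these estimates,
\eqref{e-low} and \eqref{e-id} imply
\[
\sum_{k=1}^m\|x_k\|^2\le C\delta^{-1}\|x_0\|^2 ,
\]
where $C$ is independent of $m$ and $s$. By convexity,
$\|u'\|^2\le C\|x_0\|^2/(\delta m)$. It remains to take
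$m:=\lceil4C/\delta\rceil$.
\end{proof}

When $p=1$, we use this solver only for $s$ bounded away from zero, as the
inner loop of the hybrid extragradient step of Solodov and Svaiter
\cite{SS99}.

\begin{lemma}\label{l-solver}
For every $s\in(0,1]$ there is an $(s,\frac12)$-solver of length at most
$Cs^{-1/p}$.
\end{lemma}

\begin{proof}
For $p<1$ this is Lemma \ref{l-frac}. Let $p=1$. Then \eqref{e-rho} holds,
and we put $\sigma:=1/(36\rho+2)$. For $s>\sigma/2$, Lemma \ref{l-frac} gives
a solver of length at most $C$.

Let $0\le s\le\sigma/2$; the value $s=0$ will be needed later. Put
$B(x):=F(x)+s(x-y)$ and let $B(x^*)=0$. By \eqref{e-rho} and $4\rho s\le1$,
\begin{equation}\label{e-B2}
\ip{B(x)}{x-x^*}\ge s\|x-x^*\|^2-\rho\|B(x)-s(x-x^*)\|^2
\ge\frac s2\|x-x^*\|^2-2\rho\|B(x)\|^2 .
\end{equation}
Given $u$, the $(L+1)$-Lipschitz operator $x\mapsto B(x)+\sigma(x-u)$
vanishes at $\bar u:=J_{s+\sigma}(\frac{sy+\sigma u}{s+\sigma})$. Fix
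$\varepsilon\in(0,1)$ with $(L+1)\varepsilon/(1-\varepsilon)\le\sigma/2$. By
Lemma \ref{l-frac}, at most $C$ evaluations produce $v$ with
$\|v-\bar u\|\le\varepsilon\|u-\bar u\|$. Then
$\|v-\bar u\|\le\frac\varepsilon{1-\varepsilon}\|u-v\|$, and so the vector
$b:=B(v)/\sigma$ satisfies
\begin{equation}\label{e-rel}
\|b-(u-v)\|\le\tfrac12\|u-v\| .
\end{equation}
Define $S(u):=u-b$. By \eqref{e-B2}, \eqref{e-rel} and
$4\rho\sigma\|b\|^2\le9\rho\sigma\|u-v\|^2\le\frac14\|u-v\|^2$,
\begin{align}
\|S(u)-x^*\|^2
&=\|u-x^*\|^2-2\ip b{v-x^*}+\|b-(u-v)\|^2-\|u-v\|^2\notag\\
&\le\|u-x^*\|^2-\frac s\sigma\|v-x^*\|^2-\frac12\|u-v\|^2 .\label{e-hpe}
\end{align}
For $s>0$ the right-hand side is at most
$(1-\frac s{2\sigma})\|u-x^*\|^2$. Hence at most $C/s$ applications of $S$
halve the distance to $x^*=J_s(y)$.
\end{proof}

\subsection{Algorithms employing strict pseudocontractions}\label{ss-spc}

We can now prove the main result. The backward pass in its proof is the
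recursive, or accumulative, regularization of \cite{AZ18,CL24,LOZ23}. We
adapt it to resolvents that are only Lipschitz.

\begin{theorem}\label{t-main}
Let $\lambda\mu\le\lambda+\mu$. There are a linear method \eqref{e-span},
indices $k_0<k_1<\cdots$ and a constant $C$, all depending only on $\lambda$
and $\mu$, with the following property. Let $T$ be $\lambda$-RFNE and $U$ be
$\mu$-RFNE with $\Fix UT\ne\emptyset$, let $x^0\in\HH$, and put
$R:=\operatorname{dist}(x^0,\Fix UT)$. Then:
\begin{enumerate}
\item[\rm(i)] The outputs $x^{k_n}$ converge strongly to a point of
$\Fix UT$.
\item[\rm(ii)] We have $k_n\le C2^{n/p}$ and
$\|UT(x^{k_n})-x^{k_n}\|\le C2^{-n}R$ for all $n$. Consequently,
\[
\min_{k\le N}\|UT(x^k)-x^k\|\le CRN^{-p}\qquad\text{for all }N\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s_i:=2^{-i}$ and $\varepsilon:=1/(8K)$. By Lemma \ref{l-solver}, there
is an $(s_i,\varepsilon)$-solver of length at most $C2^{i/p}$. Denote its
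output by $\mathcal S_i(y,u)$. Set $u_{-1}:=x^0$. Round $n=0,1,\dots$ of the
method is as follows:
\begin{enumerate}
\item[(a)] Compute $u_n:=\mathcal S_n(x^0,u_{n-1})$.
\item[(b)] Put $y_n:=x^0$ and $v_n:=u_n$. For $i=n,\dots,1$ compute
\[
y_{i-1}:=\tfrac12(y_i+v_i),\qquad v_{i-1}:=\mathcal S_{i-1}(y_{i-1},v_i).
\]
The output of the round is $v_0$.
\end{enumerate}
The variables $y_i,v_i$ are local to the round. List $x^0$, the evaluation
points and the outputs in the order of their creation. This list has the form
\eqref{e-span} with fixed coefficients. The output of round $n$ has index
\[
k_n\le C\sum_{m\le n}\sum_{i\le m}2^{i/p}\le C2^{n/p}.
\]

Let $x_n^*:=J_{s_n}(x^0)$, $x_{-1}^*:=x^0$ and $e_n:=\|u_n-x_n^*\|$. Then
$e_{-1}=0$ and
\[
e_n\le\varepsilon\big(e_{n-1}+\|x_n^*-x_{n-1}^*\|\big).
\]
By Lemma \ref{l-res}, $\|x_n^*-z\|\le K\|x^0-z\|$ for all $z\in\Fix V$, and
$x_n^*$ converges strongly to some $z^*\in\Fix V$. Hence
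$e_n\le2KR\varepsilon/(1-\varepsilon)\le R$ and $e_n\to0$.

Now fix a round $n$. Put $\xi_i:=J_{s_i}(y_i)$ and $d_i:=\|v_i-\xi_i\|$, so
that $\xi_n=x_n^*$ and $d_n=e_n$. For $1\le i\le n$ we have
\[
F(\xi_i)=2s_i\big(\tfrac12(y_i+\xi_i)-\xi_i\big),\qquad
F(\xi_{i-1})=2s_i(y_{i-1}-\xi_{i-1}).
\]
The first equality means that $\xi_i=J_{s_{i-1}}(\frac12(y_i+\xi_i))$.
Therefore
\begin{gather*}
\|\xi_{i-1}-\xi_i\|\le\tfrac K2d_i,\qquad
\|F(\xi_{i-1})-F(\xi_i)\|\le(1+K)s_id_i,\\
d_{i-1}\le\varepsilon(1+\tfrac K2)d_i\le\tfrac14d_i .
\end{gather*}
Thus $d_i\le4^{i-n}e_n$, and summation over $i$ gives
\begin{align*}
\|v_0-x_n^*\|&\le d_0+\frac K2\sum_{i=1}^nd_i\le(1+K)e_n,\\
\|F(v_0)\|&\le Ld_0+s_n\|x^0-x_n^*\|+(1+K)\sum_{i=1}^ns_id_i
\le(L+3+3K)2^{-n}R .
\end{align*}
The first estimate proves (i), and the second proves (ii). For the finitely
many $N$ below the bound on $k_0$, use $\|F(x^0)\|\le LR$.
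\end{proof}

Inside the region there is also a stationary iteration. It takes over the
role that the cutter $(UT)_{1/\nu^*}$ plays in \cite{Ceg23}.

\begin{corollary}
Let $\lambda\mu<\lambda+\mu$. There is a linear method with a fixed finite
number of steps whose output map $S$ has $\Fix S=\Fix UT$, satisfies the demi
closedness principle, and obeys
\[
\|S(u)-z\|^2\le\|u-z\|^2-\tfrac29\|S(u)-u\|^2,\qquad u\in\HH,\ z\in\Fix UT.
\]
Consequently, the iteration $x^{k+1}=S(x^k)$ converges weakly to a point of
$\Fix UT$.
\end{corollary}

\begin{proof}
Take $S$ from the proof of Lemma \ref{l-solver}, with $s=0$. The inequality
follows from \eqref{e-rel} and \eqref{e-hpe}, and it gives
$\Fix V\subseteq\Fix S$. By \eqref{e-rel},
\[
\|F(u)\|\le\|F(v)\|+L\|u-v\|\le(\sigma+2L)\|S(u)-u\| .
\]
Hence $\Fix S=\Fix V$, and it suffices to verify the demi closedness
principle for $V$. By \eqref{e-rho} and $2\rho\sigma\le1$, the operator
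$J_\sigma$ is NE. Suppose that $x^k\rightharpoonup x$ and $F(x^k)\to0$. The
points $u^k:=x^k+F(x^k)/\sigma$ satisfy $J_\sigma(u^k)=x^k$, so
$u^k-J_\sigma(u^k)\to0$ and $u^k\rightharpoonup x$. Thus
$x\in\Fix J_\sigma=\Fix V$. Opial's lemma gives the last assertion.
\end{proof}

\subsection{Algorithms employing demicontractions}

For $\lambda\mu<4$, Theorem \ref{t-old} shows that the iteration
$x^{k+1}=(UT)_{1/\nu^*}(x^k)$ satisfies
$\sum_k\|F(x^k)\|^2\le(\nu^*)^2\|x^0-z\|^2$ for every common fixed point $z$.
This is the order $N^{-1/2}$ in our table. On the curve $\lambda\mu=4$ we use
a step size proportional to the squared residual. The point $(2,2)$ is
excluded, because there $\Fix UT$ may differ from $\Fix T\cap\Fix U$
\cite[Th. 3.8(v)]{Ceg23}.

\begin{theorem}\label{t-dc}
Let $\lambda\mu=4$ and $\lambda\ne2$. Let $T$ be a $\lambda$-relaxed cutter
and $U$ a $\mu$-relaxed cutter, both satisfying the demi closedness
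principle, with $Z:=\Fix T\cap\Fix U\ne\emptyset$. Consider the iteration
\[
x^{k+1}=x^k+\varepsilon_k\|d^k\|^2d^k,\qquad d^k:=UT(x^k)-x^k,
\]
with one of the following two rules:
\begin{enumerate}
\item[\rm(a)] $\varepsilon_k=1/(C_0R^2)$, where $R>0$ and $R\ge\|x^0-z\|$ for
some $z\in Z$;
\item[\rm(b)] $\varepsilon_k=(1+\sum_{j\le k}\|d^j\|^6)^{-1}$, a
parameter-free rule of AdaGrad type.
\end{enumerate}
Then $\sum_k\|d^k\|^6<\infty$, and $x^k$ converges weakly to a point of $Z$.
Under rule {\rm(a)},
\[
\min_{k\le N}\|d^k\|\le C_0^{1/3}R\,(N+1)^{-1/6}.
\]
\end{theorem}

\begin{proof}
Let $z\in Z$ and $A>0$. If $\|x^k-z\|^2\le A$, then \eqref{e-quart} gives
\begin{equation}\label{e-step}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{2\varepsilon_k}{C_0A}\|d^k\|^6
+\varepsilon_k^2\|d^k\|^6 .
\end{equation}
Without the negative term, this inequality holds for all $z\in Z$ and all
$k$.

Under rule (a), induction with $A=R^2$ yields
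$\sum_k\|d^k\|^6\le C_0^2R^6$, which gives the stated rate. Under rule (b),
$\sum_k\varepsilon_k^2\|d^k\|^6\le\int_1^\infty\tau^{-2}d\tau=1$. So we may
take $A=\|x^0-z\|^2+1$, and \eqref{e-step} gives
$\sum_k\varepsilon_k\|d^k\|^6<\infty$. By the Abel--Dini theorem,
$\sum_k\|d^k\|^6<\infty$.

In both cases $d^k\to0$ and $\sum_k\varepsilon_k^2\|d^k\|^6<\infty$. Hence
$\|x^k-z\|$ converges for every $z\in Z$. Theorem \ref{t-comp-dc}(iii) and
Opial's lemma complete the proof.
\end{proof}

\subsection{Optimality of the ranges and of the rates}

The lower bounds use the following observation. Let $x^0=0$, and let
$\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_N$ be subspaces with
$F(E_k)\subseteq E_{k+1}$ for $k<N$. Then every span sequence satisfies
$x^k\in E_k$ for $k\le N$. It is therefore enough to bound $\|F\|$ from below
on $E_N$. The reduction to polynomials in the next proof follows Nemirovsky
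\cite{Nem92}.

\begin{theorem}\label{t-low}
Let $\lambda,\mu>0$.
\begin{enumerate}
\item[\rm(i)] For every $N\ge1$ there are affine operators $T,U$ on a
Euclidean space, $\lambda$-RFNE and $\mu$-RFNE respectively, with a common
fixed point $z$, $\|z\|\le1$, such that every span sequence with $x^0=0$
satisfies
\[
\min_{k\le N}\|UT(x^k)-x^k\|\ge cN^{-p}.
\]
\item[\rm(ii)] If $\lambda\mu>\lambda+\mu$, then there are a $\lambda$-RFNE
operator $T$ and a $\mu$-RFNE operator $U$ on $\ell^2$, with
$\Fix UT\ne\emptyset$, such that no span sequence with $x^0=0$ has a weak
cluster point in $\Fix UT$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Delta_\lambda:=\{t\in\mathbb C:|t-1+\frac\lambda2|\le\frac\lambda2\}$,
$\Omega:=\Delta_\lambda\Delta_\mu$ and $n:=N+1$. By Lemma \ref{l-markov} in
the Appendix, $|Q'(1)|\le\Lambda\max_\Omega|Q|$ for all complex polynomials
of degree at most $n$, where $\Lambda=Cn^p$. On this finite-dimensional
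space, the absolutely convex hull of the evaluation functionals at points of
$\Omega$ is compact. By the separation theorem it contains the functional
$Q\mapsto Q'(1)/\Lambda$. Thus there are $w_1,\dots,w_m\in\Omega$ and
$c_1,\dots,c_m\in\mathbb C$ with
\[
Q'(1)=\sum_jc_jQ(w_j)\quad\text{whenever }\deg Q\le n,\qquad
\sum_j|c_j|\le\Lambda .
\]
Write $w_j=t_jt_j'$ with $t_j\in\Delta_\lambda$ and $t_j'\in\Delta_\mu$.
Regard $\mathbb C^m$ as a real Hilbert space, and put
\[
z_j:=(|c_j|/\Lambda)^{1/2},\qquad T(x)_j:=z_j+t_j(x_j-z_j),\qquad
U(x)_j:=z_j+t_j'(x_j-z_j).
\]
Then $\|z\|\le1$. By \eqref{e-equiv}, $T$ is $\lambda$-RFNE and $U$ is
$\mu$-RFNE.

Let $W:=\operatorname{diag}(w_j)$. Let $E_k$ be the subspace of all vectors
$z-P(W)z$, where $P$ is a real polynomial with $\deg P\le k$ and $P(1)=1$.
For $x=z-P(W)z\in E_k$ we have $F(x)=Q(W)z\in E_{k+1}$, where
$Q(w):=(w-1)P(w)$. If $k\le N$, then
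\[
1=Q'(1)\le\Lambda\sum_jz_j^2|Q(w_j)|\le\Lambda\|z\|\,\|Q(W)z\|
\le\Lambda\|F(x)\| .
\]

(ii) Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$ and let $\Sigma$
be the right shift. By Theorem \ref{t-comp}(iii), the operator
$V(x):=x+\varepsilon\Sigma(x-e_0)$ has the form $UT$ for small
$\varepsilon>0$. Its only fixed point is $e_0$, while every span sequence
with $x^0=0$ is orthogonal to $e_0$.
\end{proof}

\begin{theorem}\label{t-low-dc}
Let $(\lambda,\mu)\ne(2,2)$. Put $q:=\frac12$ if $\lambda\mu<4$,
$q:=\frac16$ if $\lambda\mu=4$, and $q:=0$ if $\lambda\mu>4$.
\begin{enumerate}
\item[\rm(i)] For every $N\ge1$ there are a $\lambda$-relaxed cutter $T$ and
a $\mu$-relaxed cutter $U$ on $\mathbb R^{N+2}$, satisfying the demi
closedness principle, with $\Fix T=\Fix U=\{z\}$ and $\|z\|\le1$, such that
every span sequence with $x^0=0$ satisfies
\[
\min_{k\le N}\|UT(x^k)-x^k\|\ge cN^{-q}.
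\]
\item[\rm(ii)] If $\lambda\mu>4$, then there is one such pair on $\ell^2$ for
which the bound holds for all $N$, and no span sequence with $x^0=0$ has $z$
as a weak cluster point.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose nonzero numbers $A,B$ with $A+B=1$ such that
\[
Q:=A^2/\lambda+AB+B^2/\mu
\]
has the sign of $4-\lambda\mu$. If $\lambda\mu<4$, take $A=B=\frac12$.
Otherwise take $(A,B)=(\lambda,-2)/(\lambda-2)$ when $\lambda\ne2$, and
$(A,B)=(-2,\mu)/(\mu-2)$ when $\lambda=2$.

Let $n:=N+1$. For a small $\varepsilon>0$ depending only on $\lambda$ and
$\mu$, put
\[
h:=\varepsilon n^{-q},\qquad
t:=\begin{cases}(Q+1)h,&\lambda\mu<4,\\
\varepsilon^2n^{-1/2},&\lambda\mu=4,\\
0,&\lambda\mu>4.\end{cases}
\]
Then $t\le Ch$, $nt^2\le1$ and $ht-h^2Q\ge ch^4/\varepsilon$, with $c$ and
$C$ independent of $\varepsilon$ and $n$.

Let $e_0,\dots,e_n$ be an orthonormal basis, $z:=e_0+t(e_1+\dots+e_n)$,
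$E_k:=\spn\{e_1,\dots,e_k\}$ and $E:=E_N$. For $x\in E$, let $k(x)$ be the
least $k$ with $x\in E_k$, and write $e:=e_{k(x)+1}$ and $\xi:=x-z$. Then
$\|\xi\|\ge1$ and $\ip\xi e=-t$. Define
\[
a(x):=-\frac{\vartheta\,\xi}{\|\xi\|^2}+hAe,\qquad
b(x):=\frac{\vartheta\,\xi}{\|\xi\|^2}+hBe,
\]
where $\vartheta:=\frac12(ht-h^2Q)-hAt+h^2A^2/\lambda=O(h^2)$. Expanding the
inner products, we find, uniformly in $x\in E$ and $n$,
\begin{align*}
\ip{-\xi}a-\tfrac1\lambda\|a\|^2
&=\vartheta+hAt-h^2A^2/\lambda+O(h^4),\\
\ip{-\xi-a}b-\tfrac1\mu\|b\|^2
&=-\vartheta+hBt-h^2(AB+B^2/\mu)+O(h^4).
\end{align*}
Both right-hand sides equal $\frac12(ht-h^2Q)+O(h^4)$. Hence both are
nonnegative if $\varepsilon$ is small.

Put $T(x):=x+a(x)$ on $E$ and $T(x):=x+\lambda(z-x)$ elsewhere. For $x\in E$
we have
\[
T(x)-z=\phi\,\xi+hAe,\qquad \phi:=1-\vartheta/\|\xi\|^2>0 .
\]
The $e_0$-coordinate of this vector is $-\phi$. So $T(x)$ determines $\phi$,
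and therefore also $x+hAe/\phi$. The last nonzero coordinate of the latter
vector has index $k(x)+1$, so $T(x)$ determines $x$. Thus $T$ is injective on
$E$. We may therefore put $U(T(x)):=T(x)+b(x)$ for $x\in E$, and
$U(y):=y+\mu(z-y)$ for $y\notin T(E)$. Note that $z\notin E\cup T(E)$.

Since $\ip ae=hA+O(h^3)$ and $\ip be=hB+O(h^3)$, the norms of $a$ and $b$ are
at least $ch$ on $E$. It follows that $\Fix T=\Fix U=\{z\}$, and that a
sequence along which $T-\Id$ or $U-\Id$ tends to zero converges strongly to
$z$. By the two inequalities above, $T$ is a $\lambda$-relaxed cutter and $U$
is a $\mu$-relaxed cutter. Finally,
\[
UT(x)-x=he_{k(x)+1},\qquad x\in E .
\]
Hence $F(E_k)\subseteq E_{k+1}$ and $\|F\|=h$ on $E_N$. As $\|z\|\le\sqrt2$,
a rescaling proves (i).

If $\lambda\mu>4$, then $t=0$ and $h=\varepsilon$ do not depend on $n$. The
same construction works in $\ell^2$ with $z=e_0$ and $E=\bigcup_kE_k$. This
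proves (ii).
\end{proof}

\begin{remark}
Parts (i) of Theorems \ref{t-low} and \ref{t-low-dc} extend to every
deterministic method on $\ell^2$ that starts at $0$ and chooses $x^{k+1}$ as
a function of $UT(x^0),\dots,UT(x^k)$. This follows from the usual rotation
argument \cite{Nem92}. For a linear isometry $\Phi$ from the Euclidean space
into $\ell^2$, replace $T$ by $\Id+\Phi(T-\Id)\Phi^*$, and likewise $U$. The
classes of the operators are preserved, $\Phi z$ is a common fixed point, and
$F$ becomes $\Phi F\Phi^*$. Once $x^k$ is known, define $\Phi$ on
$E_{k+1}\ominus E_k$ with range orthogonal to $x^0,\dots,x^k$ and to
$\Phi(E_k)$. At the end, define it in the same way on $E_N^\perp$. Then
$\Phi^*x^k\in E_k$ for $k\le N$, and the value returned at step $k<N$ depends
only on the restriction of $\Phi$ to $E_{k+1}$.
\end{remark}

\begin{example}
Let $\mathcal A,\mathcal B$ be maximally monotone operators such that
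$\mathcal A+\mathcal B$ has a zero, and let $\tau_1,\tau_2>0$. Put
\[
\lambda:=1+\frac{\tau_2}{\tau_1},\quad \mu:=1+\frac{\tau_1}{\tau_2},\quad
T:=\big((\Id+\tau_1\mathcal A)^{-1}\big)_\lambda,\quad
U:=\big((\Id+\tau_2\mathcal B)^{-1}\big)_\mu .
\]
Then $\lambda\mu=\lambda+\mu$, and $(\Id+\tau_1\mathcal A)^{-1}$ maps
$\Fix UT$ onto the set of zeros of $\mathcal A+\mathcal B$ \cite{DP19}. For
$\tau_1\ne\tau_2$, no constant relaxation of $UT$ converges for all such
pairs when $\dim\HH\ge2$ \cite{Ryu20}. Theorem \ref{t-main} gives a strongly
convergent method for every ratio of the step sizes, with exponent
\[
p=\frac2\pi\arccos\frac{|\tau_1-\tau_2|}{\tau_1+\tau_2}.
\]
Every firmly nonexpansive operator on $\HH$ is the resolvent of a maximally
monotone operator, so this exponent is optimal by Theorem \ref{t-low}. For
instance, $\tau_2=3\tau_1$ gives the order $N^{-2/3}$.
\end{example}

\section{Appendix}

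The following Markov inequality is of the type proved by Szeg\H{o}
\cite{Sze25} for domains with corners. We give a direct proof for the set
that we need.

\begin{lemma}\label{l-markov}
Let $\lambda,\mu>0$ and $\Omega=\Delta_\lambda\Delta_\mu$. Every complex
polynomial $Q$ of degree at most $n$, $n\ge1$, satisfies
$|Q'(1)|\le Cn^p\max_\Omega|Q|$.
\end{lemma}

\begin{proof}
We may assume that $\max_\Omega|Q|=1$. If $p=1$, use
$\Delta_\lambda\subseteq\Omega$ and Bernstein's inequality for a disc, which
gives $|Q'(1)|\le2n/\lambda$. If $p=0$, then $1/(1-\lambda)$ is an interior
point of $\Delta_\mu$. So $1$ is an interior point of
$(1-\lambda)\Delta_\mu\subseteq\Omega$, and Cauchy's estimate applies.

Let $0<p<1$. Then $\beta=-\alpha$, $\lambda>1$ and
$|\alpha|=\cos\frac{p\pi}2$. We claim that
\begin{equation}\label{e-lim}
|w|\le1+|\alpha|\,|w-1|\quad\Longrightarrow\quad w\in\Omega .
\end{equation}
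This is clear for $w=0$. Let $w\ne0$. The disc $\Delta_\lambda$ has center
$m=-\alpha\lambda/2$ and radius $\lambda/2$. Its boundary point $t$ farthest
from $mw$ is nonzero and satisfies
\[
|t-mw|=\tfrac\lambda2(1+|\alpha|\,|w-1|)\ge\tfrac\lambda2|w| .
\]
Thus $t/w$ is not an interior point of $\Delta_\lambda$, which means that
$|t|^2\ge|w|^2+\alpha|t-w|^2$. Dividing by $|t|^2$ and using
\eqref{e-equiv}, we see that $w/t\in\Delta_\mu$. This proves \eqref{e-lim}.

Put $w(\eta):=\coth^2\eta=1+\sinh^{-2}\eta$. Since
$|\cosh\eta|^2-|\sinh\eta|^2=\cos(2\im\eta)$, implication \eqref{e-lim} shows
that $w(\eta)\in\Omega$ whenever $p\pi/4\le|\im\eta|\le\pi/2$. On the strip
$|\im\eta|\le p\pi/4$, the function $Q(w(\eta))\tanh^{2n}(\eta/p)$ is bounded
and holomorphic, its singularity at $0$ being removable. On the boundary of
the strip, $|\tanh(\eta/p)|=1$. The Phragm\'en--Lindel\"of principle now
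gives
\[
|Q(w(\eta))|\le|\coth(\eta/p)|^{2n},\qquad|\im\eta|\le p\pi/4 .
\]

Let $|w-1|=(4n+1)^{-p}$, and write $w=w(\eta)$ with $\re\eta\ge0$ and
$|\im\eta|\le\pi/2$. Then $e^{2\re\eta}\ge|\sinh\eta|^2=(4n+1)^p$. Hence
$|e^{-2\eta/p}|\le1/(4n+1)$ and $|\coth(\eta/p)|\le1+\frac1{2n}$. Whether or
not $\eta$ lies in the strip, we obtain $|Q(w)|\le e$. Cauchy's estimate on
this circle gives $|Q'(1)|\le e(4n+1)^p$.
\end{proof}

\end{document}
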